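# The Price of Moments: Exact Limits of Finsler Metrics Built from Bounded-Jump Markov Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov kernel with small steps assigns a large-deviation action to every curve, and the minimizers are its most probable paths. Finsler Flow Matching builds a Randers metric from two local moments of the kernel, a choice justified in the diffusion limit. We determine how well any construction from $k\ge2$ moments can approximate the kernel's own action. For kernels with bounded jumps and action at most $L$ per jump radius, the best worst-case multiplicative error is given exactly by a one-dimensional polynomial problem, in every dimension $d$. For $d\ge2$ it is also the best competitive ratio for choosing a path. As $L\to\infty$, the unregularized Randers metric has error asymptotic to $e^L/L$. A clipped version has error about $0.796L$ and is optimal among all two-moment constructions. With $k\sim\beta L$ moments, the optimal error tends to one if and only if $\beta\ge\frac12+\frac1\pi$. Finally, for $d\ge2$, the homogeneous cosine velocity kernel of concentration at least $2$ shares its first two moments with kernels that force transitions along any prescribed curve running strictly against the velocity.

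## 1 Introduction

Single-cell experiments observe each cell once, so the route between two cell states has to be inferred. RNA velocity and lineage data are often summarized for this purpose in a cell-cell transition matrix [14]. The matrix describes single steps, whereas trajectory inference needs curves made of many steps.

Finsler Flow Matching (FFM), due to Canova and Fleck [4], bridges this gap with local moments. It inserts the mean and second moment of each row into the Freidlin–Wentzell (FW) action and interpolates along the resulting geodesics. When the kernel discretizes a diffusion, they prove that these geodesics converge to its most probable small-noise paths, under nondegeneracy, compactness and uniqueness assumptions. As they note, cosine velocity kernels have a first-order limit [15] and fall outside this theorem.

Such kernels still have most probable paths, governed by the large deviations of the chain itself. One might hope to recover them with a better formula in the same two moments, or with a few more moments. We determine exactly how far either improvement can go. The answer depends on one parameter: an upper bound $L$ on the action needed to travel one jump radius.

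Our contributions are:

- **An exact minimax formula.** For bounded jumps, all $k\ge2$, all $L>0$ and every dimension, we identify the least distortion achievable from $k$ moments and a metric that attains it. For $d\ge2$, the same number governs the choice of paths, even by randomized methods.
- **The optimal two-moment metric and a sharp threshold.** Clipping the metric of [4] reduces its worst-case distortion from exponential to linear in $L$, and no two-moment method does better. For large $L$, exact recovery begins at $(\frac12+\frac1\pi)L$ moments. We compute the limiting distortion below this threshold.
- **Obstructions for other features and for velocity kernels.** With $n$ arbitrary fixed features in place of moments, bounded distortion requires $n+d$ to be exponential in $\min(d,L)$. For the homogeneous cosine kernel of concentration at least $2$ in dimension $d\ge2$, two moments cannot exclude any strictly upstream route.

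## 2 Preliminaries

**Step laws and their action:** A *step law* is a probability measure $\mu$ on the closed unit ball $\mathbb B\subset\mathbb R^d$. If transitions have length at most $h$, row $i$ of a transition matrix gives the step law $\sum_jP_{ij}\delta_{(x_j-x_i)/h}$. Define

$$H_\mu(p)=\int(e^{p\cdot\xi}-1)\,d\mu(\xi),\qquad K_\mu=\{p:H_\mu(p)\le0\},\qquad F_\mu(v)=\sup_{p\in K_\mu}p\cdot v .$$

The set $K_\mu$ is closed, convex and contains $0$. A *kernel field* is a weakly continuous map $x\mapsto\mu_x$. The action of a Lipschitz curve is

$$S(\gamma)=\int_0^1F_{\mu_{\gamma(t)}}(\dot\gamma(t))\,dt .$$

This is the geometric action of Heymann and Vanden-Eijnden [11]. Under standard regularity conditions, the chain with steps $h\xi$ traces $\gamma$ with probability of exponential order $e^{-S(\gamma)/h}$ [9, 11]. That interpretation motivates our results, but no proof uses it.

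**The two-moment Randers metric:** Let $m=\int\xi\,d\mu$ and $C=\int\xi\xi^\top d\mu$. Truncating $H_\mu$ at second order gives the ellipsoid $K^{\rm FW}=\{p:p\cdot m+\frac12p^\top Cp\le0\}$. Its support function is

$$F^{\rm FW}(v)=\|m\|_{C^{-1}}\|v\|_{C^{-1}}-v^\top C^{-1}m ,$$

which is the metric of [4] with both regularization parameters set to zero.

**The cost bound:** We write

$$\mathcal M_L=\{\mu:F_\mu(v)\le L|v|\text{ for all }v\}=\{\mu:K_\mu\subset L\mathbb B\}.$$

This class is convex, because $H_\mu$ is linear in $\mu$. Its members have $C\succ0$, since otherwise $K_\mu$ would contain a line.

## 3 Related Work

**Geometry from local statistics.** Metric Flow Matching [12] uses a data-dependent Riemannian metric, Curly Flow Matching [18] uses a reference velocity, and FFM [4] uses two transition moments. Debaussart-Joniec et al. [7] approximate a given Finsler metric by a Randers metric with the same centroid and second moment of the unit ball. Our target is instead the large-deviation action of the kernel.

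**Failure of diffusion approximations.** It is well known that a second-order truncation of a jump process can give the wrong exponent for rare events [8, 10]. Those works analyze a particular approximation. Our lower bounds apply to every function of the moments.

**Bounds from finitely many moments.** The closest earlier results are extremal bounds over laws with prescribed moments. In one dimension, the nonzero endpoint of $K_\mu$ is the adjustment coefficient of risk theory. Brockett and Cox [2] bound it using Chebyshev systems [13], and Pandit and Meyn [17] study worst-case rate functions over moment classes. These results fix the moment values. We optimize over all moment values in every dimension and let $k$ grow with $L$. To our knowledge, the resulting minimax formula and its threshold are new. Recent lower bounds for other decision problems under moment or linear-sketch information appear in [5, 16].

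**Techniques.** Duality between moment matching and polynomial approximation is classical [13], and averaging over disjoint alternatives is a standard device against randomized rules (see [5]). The quadratic bounds behind Corollary 2 are those of Bennett's inequality [1]. Our asymptotics use weighted potential theory [19], with an equilibrium measure written as a mixture of arcsine laws in the manner of Buyarov and Rakhmanov [3].

## 4 Limits of Moment-Based Geometry

**Problem formulation.** Fix bounded Borel functions $f_1,\dots,f_n$ on $\mathbb B$, called features. We consider two kinds of methods, both of which may know $L$.

A *metric rule* maps the numbers $\int f_i\,d\mu$ to a function $\hat F:\mathbb R^d\to[0,\infty]$. Geodesics are unaffected by a global scale. We therefore define its *distortion* as the least $D$ for which some constant $c>0$ satisfies

$$c\hat F\le F_\mu\le Dc\hat F\qquad\text{for all }\mu\in\mathcal M_L .$$

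A *path rule* receives two endpoints and the functions $x\mapsto\int f_i\,d\mu_x$. It returns a possibly random Lipschitz curve $\hat\gamma$ joining the endpoints. Its *competitive ratio* is the supremum of $\mathbb E\,S(\hat\gamma)/\inf_\gamma S(\gamma)$ over all $\mathcal M_L$-valued fields and endpoints with $\inf_\gamma S(\gamma)>0$.

A *$k$-moment rule* uses the monomials of degree at most $k$ as features. The geodesic step of FFM is a two-moment path rule, whatever its regularization and smoothing.

**The exact distortion:** For $0<\theta\le1$ let $E_\theta(s)=(e^{\theta s}-1)/\theta$. These functions increase with $\theta$, and

$$\int E_\theta(p\cdot\xi)\,d\mu=H_\mu(\theta p)/\theta .$$

A polynomial lying between $E_\theta$ and $E_1$ therefore locates $K_\mu$ up to a factor $\theta$, using only moments. Define

$$\theta_k(L)=\max\{\theta\in(0,1]:\ E_\theta\le q\le E_1\text{ on }[-L,L]\text{ for some polynomial }q\text{ of degree}\le k\},$$

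and put $\Delta_k(L)=1/\theta_k(L)$. The first theorem says that nothing improves on this construction.

> **Theorem 1.** Let $d\ge1$, $k\ge2$ and $L>0$. The least distortion of a $k$-moment metric rule on $\mathcal M_L$ is exactly $\Delta_k(L)$. If $q$ attains $\theta_k(L)$, an optimal rule is
> $$F_q(v)=\sup\Big\{p\cdot v:\ |p|\le L,\ \int q(p\cdot\xi)\,d\mu\le0\Big\}.$$
> For $d\ge2$, the infimum of the competitive ratios of $k$-moment path rules is also $\Delta_k(L)$.

The lower bound for metrics uses finitely supported laws, so they can be rows of transition matrices. The lower bound for paths uses smooth fields whose moments are constant in space. Smoothing the moments therefore cannot help.

**Two moments:** Let $\phi(s)=(e^s-1-s)/s^2$, which is positive and increasing.

> **Corollary 2.** Let $d\ge1$ and $L>0$.
>
> 1. On $\mathcal M_L$ we have $2\phi(-L)F_\mu\le F^{\rm FW}\le2\phi(L)F_\mu$, and both constants are optimal. The distortion of $F^{\rm FW}$ is thus $\phi(L)/\phi(-L)$, which is asymptotic to $e^L/L$ as $L\to\infty$.
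> 2. We have $\Delta_2(L)=L/x_L$, where $x_L>0$ solves $x\phi(x)=L\phi(-L)$. As $L\to\infty$, $x_L$ tends to the positive root $1.256\ldots$ of $e^x=1+2x$. An optimal two-moment rule is the clipped metric
> $$\hat F(v)=\inf_{w\in\mathbb R^d}\Big\{\frac{F^{\rm FW}(v-w)}{2\phi(-L)}+L|w|\Big\}.$$

**Many moments:** For $0\le b\le1$ define

$$W(b)=\frac{\sqrt b+(1+b)\arctan\sqrt b}{\pi}.$$

This function increases from $0$ to $\beta^*=\frac12+\frac1\pi$. Define $\Theta$ by

$$\Theta(W(b))=\int_0^bW'(a)\operatorname{arccosh}\frac{3-a}{1+a}\,da,\qquad\Theta(\beta)=1\ \text{ for }\beta\ge\beta^* .$$

Lemma 7 shows that the two definitions agree at $\beta^*$, and that $\Theta(\beta)<1$ for $\beta<\beta^*$.

> **Theorem 3.**
>
> 1. For all $k\ge2$ and $L>0$, we have $\theta_k(L)\le\Theta(k/L)+(\log2)/L$. In particular, $\Delta_k(L)\ge L/(1.77k+0.7)$.
> 2. If $L\to\infty$ and $k/L\to\beta\in(0,\infty)$, then $\Delta_k(L)\to1/\Theta(\beta)$. The limit equals $1$ if and only if $\beta\ge\frac12+\frac1\pi$. If $\beta>\frac12+\frac1\pi$, then eventually $\Delta_k(L)\le1+e^{-cL}$ for some $c=c(\beta)>0$.

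**Arbitrary features:** Replacing monomials by other features, such as the outputs of a fixed network, does not give a small summary in high dimension.

> **Proposition 4.** Fix any $n\ge1$ features and let $N=n+d+2$. Every metric rule based on them has distortion on $\mathcal M_L$ at least
> $$\Big(2\sqrt{\frac{\log N}{d}}+\frac{\log2N}{L}\Big)^{-1}.$$
> For $d\ge2$, the same bound holds for the competitive ratio of every path rule based on them.

Distortion at most $D$ thus requires $2N\ge\exp\min\{d/(16D^2),\,L/(2D)\}$.

## 5 Examples

**Two moments suffice in the diffusive regime:** For $|p|\le1$ we have $H_\mu(p)\ge-|p||m|+\lambda_{\min}(C)|p|^2/e$. By convexity of $K_\mu$, it follows that $\mu\in\mathcal M_L$ with $L=e|m|/\lambda_{\min}(C)$ whenever this number is below $1$. A nondegenerate diffusive kernel with jump radius $h$ has $|m|=O(h)$ and $C\succeq cI$ in step units. Corollary 2 then gives $F^{\rm FW}=(1+O(h))F_\mu$, in agreement with [4].

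**Velocity kernels have a cost bound of order one or larger:** Let $d\ge2$ and let $\mathbf e$ be the unit velocity direction. Under dense isotropic sampling, a row of the cosine kernel is modeled by the law $\mu_\nu$ of $Ru$. Here $u$ has density proportional to $e^{\nu\,\mathbf e\cdot u}$ on the unit sphere, and the step length $R\in(0,1]$ is independent of $u$.

For $R=1$, the function $H_{\mu_\nu}(p)$ is strictly increasing in $|p+\nu\mathbf e|$. Hence $F_{\mu_\nu}(v)=\nu(|v|-\mathbf e\cdot v)$ and $L=2\nu$. The iTracer experiment of [4] uses $\nu=3$. Corollary 2 gives the following worst-case values over $\mathcal M_L$.

| $L$ | Distortion of $F^{\rm FW}$ | Best two-moment distortion |
|---|---|---|
| $1$ | $1.95$ | $1.68$ |
| $6$ | $79.2$ | $5.40$ |
| $12$ | $1.48\times10^4$ | $10.1$ |

**The moments of the cosine kernel are compatible with every upstream route:** FFM takes no cost bound as input. Without one, the ambiguity is unbounded at the cosine kernel itself.

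> **Theorem 5.** Let $R\in(0,1]$ have any law. Suppose that either
>
> - (i) $k=2$, $d\ge2$ and $\nu\ge2$, or
> - (ii) $k\ge2$, $d\ge3$ and $\nu>2k+d-1$.
>
> Let $\gamma$ be a Lipschitz curve with $\mathbf e\cdot\gamma(t)$ strictly decreasing, and let $\delta>0$. There is a kernel field that has, at every point, the step-length distribution of $\mu_\nu$ and its moments up to order $k$, with the following property. The curve $\gamma$ has finite action, and every finite-action curve with the same endpoints passes within $\delta$ of each point of $\gamma$, in order.

For the constant field $\mu_\nu$, the straight segment is a minimizer by convexity of $F_{\mu_\nu}$. A $k$-moment rule receives the same input in both cases, although $\gamma$ can make an arbitrarily large detour. The field in Theorem 5 forbids upstream steps away from $\gamma$, so it does not take values in any $\mathcal M_L$.

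## 6 Discussion

In the worst case, the cost bound $L$ determines exactly how much of a kernel's geometry survives compression to $k$ moments. Two moments are accurate as $L\to0$. Any fixed number of moments loses a factor proportional to $L$ as $L\to\infty$. A guarantee for strongly directed kernels therefore needs many more features, structural assumptions on the kernel, or access to the full rows. With full rows, $F_\mu(v)$ is the value of a convex program in $d$ variables.

These are worst-case statements about the action, with exact moments. They do not bound the Wasserstein error of learned intermediate populations, and they do not conflict with the benchmarks or the diffusion theorem of [4]. The optimal rule also requires a valid bound $L$. Its behavior under sampling noise is left open.

## A Exact Distortion

**The polynomial problem:** We use the identities

$$\phi(s)=\int_0^1(1-u)e^{su}du,\qquad E_\theta(s)=s+\theta s^2\phi(\theta s),\qquad\partial_\theta E_\theta(s)=s^2\int_0^1ue^{\theta su}du. \tag{1}$$

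A polynomial between $E_\theta$ and $E_1$ has $q(0)=0$ and $q'(0)=1$. Since $\phi$ increases, $q(s)=s+cs^2$ is feasible exactly when

$$\theta\phi(\theta L)\le c\le\phi(-L). \tag{2}$$

Hence $\theta_2(L)=x_L/L>0$. For every $k\ge2$, the maximum defining $\theta_k(L)$ exists by compactness. It is less than $1$ because $E_1$ is not a polynomial.

**From matched measures to lower bounds:** The following lemma underlies both Theorem 1 and Proposition 4.

**Lemma 6 (Separation).** *Let $\mathbf e$ be a unit vector, $0<\theta<1$ and $0<\ell<L$. Let $\tau,\tau'$ be finitely supported positive measures on $\mathbb B$ that give equal integrals to the constant $1$, to each coordinate and to each feature. Suppose that*

$$\int E_1(\ell\,\mathbf e\cdot\xi)\,d\tau<\int E_\theta(\ell\,\mathbf e\cdot\xi)\,d\tau' . \tag{3}$$

*Then every metric rule based on these features has distortion at least $1/\theta$ on $\mathcal M_L$. For $d\ge2$, every path rule based on them has competitive ratio at least $1/\theta$.*

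*Proof.* We add the same atoms to both measures and then normalize. This preserves all the equalities of integrals, and normalization does not change the set $K$.

*Step 1: the axis.* Choose $A\ne0$ strictly between the two sides of (3). Add mass $|A|/(\ell\delta)$ at $-\operatorname{sgn}(A)\delta\,\mathbf e$. Its contribution to either side tends to $-A$ as $\delta\to0$. For small $\delta$, the left side is therefore negative and the right side positive. Now add mass at $\mathbf e$ until the left side is zero. The right side stays positive.

Let $g_1(r)$ and $g_2(r)$ be the integrals of $e^{r\,\mathbf e\cdot\xi}-1$ against the two modified measures. Both functions are strictly convex and vanish at $0$, where they have the same slope. Since $g_1(\ell)=0$, that slope is negative and $\{g_1\le0\}=[0,\ell]$. Since $g_2(\theta\ell)>0$, we have $\{g_2\le0\}=[0,r_0]$ with $0<r_0<\theta\ell$.

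*Step 2: the other directions.* Complete $\mathbf e$ to an orthonormal basis with $\mathbf e_2,\dots,\mathbf e_d$. Add mass $\Lambda$ at each $\pm\mathbf e_j$. This adds $2\Lambda\sum_{j\ge2}(\cosh(p\cdot\mathbf e_j)-1)$ to both unnormalized functions $H$. As $\Lambda\to\infty$, the two sets $K$ decrease to the segments $[0,\ell]\mathbf e$ and $[0,r_0]\mathbf e$.

Fix $0<\varepsilon<L-\ell$. The points at distance exactly $\varepsilon$ from either segment form a compact set, which the corresponding $K$ misses for large $\Lambda$. Being convex, $K$ then lies within $\varepsilon$ of its segment. The normalized laws $\mu,\mu'$ thus belong to $\mathcal M_L$ and satisfy

$$F_\mu(v)\ge\ell(\mathbf e\cdot v)_+,\qquad F_{\mu'}(v)\le\theta\ell(\mathbf e\cdot v)_++\varepsilon|v|,\qquad r_0\mathbf e\in K_\mu\cap K_{\mu'}. \tag{4}$$

*Step 3: metric rules.* A rule returns the same $\hat F$ for $\mu$ and $\mu'$. If its distortion is $D$, then

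$$\ell\le F_\mu(\mathbf e)\le Dc\hat F(\mathbf e)\le DF_{\mu'}(\mathbf e)\le D(\theta\ell+\varepsilon).$$

Letting $\varepsilon\to0$ gives $D\ge1/\theta$.

*Step 4: path rules.* Take endpoints $0$ and $\mathbf e$. For an integer $M\ge3$ and $1\le j\le M$, let

$$\gamma_j(t)=t\,\mathbf e+\tfrac jM\,t(1-t)\,\mathbf e_2 .$$

The compact arcs $\gamma_j([1/M,1-1/M])$ are disjoint. Choose smooth functions $\chi_j:\mathbb R^d\to[0,1]$ with disjoint supports, with $\chi_j=1$ on the $j$th arc. Let $S_j$ be the action of the field $(1-\chi_j)\mu+\chi_j\mu'$.

These $M$ fields take values in $\mathcal M_L$ and have identical features. By (4) and $|\dot\gamma_j|\le2$,

$$0<r_0\le\inf_\gamma S_j(\gamma)\le S_j(\gamma_j)\le\theta\ell+2\varepsilon+4L/M .$$

At each point, at least $M-1$ of the fields equal $\mu$. Every curve $\hat\gamma$ from $0$ to $\mathbf e$ therefore satisfies

$$\sum_jS_j(\hat\gamma)\ge(M-1)\,\ell\int_0^1(\mathbf e\cdot\dot{\hat\gamma})_+\,dt\ge(M-1)\ell .$$

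The law of the rule's output does not depend on $j$, so $\mathbb E\,S_j(\hat\gamma)\ge(1-1/M)\ell$ for some $j$. Let $\varepsilon\to0$ and $M\to\infty$. ∎

**Proof of Theorem 1.** *Upper bounds.* Put $\theta=\theta_k(L)$. For $|p|\le L$ and $\xi\in\mathbb B$ we have $|p\cdot\xi|\le L$, so

$$H_\mu(\theta p)/\theta\le\int q(p\cdot\xi)\,d\mu\le H_\mu(p).$$

Let $K_q$ be the set in the definition of $F_q$. The first inequality gives $\theta K_q\subset K_\mu$. The second, together with $K_\mu\subset L\mathbb B$, gives $K_\mu\subset K_q$. Hence $\theta F_q\le F_\mu\le F_q$. A path rule that minimizes the $F_q$-action to within a factor $1+\varepsilon$ then has competitive ratio at most $(1+\varepsilon)/\theta$.

*Lower bounds.* Fix $\theta\in(\theta_k(L),1)$. There is a finite set $T\subset(-L,L)$ on which no polynomial of degree at most $k$ satisfies $E_\theta\le q\le E_1$. Indeed, the constraints at any $k+1$ points confine $q$ to a compact set. If every finite system were feasible, some $q$ would be feasible on $(-L,L)$, and hence on $[-L,L]$.

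Farkas' lemma gives weights $a_s,a'_s\ge0$, for $s\in T$, with

$$\sum_sa_ss^j=\sum_sa'_ss^j\quad(0\le j\le k),\qquad\sum_sa_sE_1(s)<\sum_sa'_sE_\theta(s).$$

Choose $\ell<L$ with $T\subset[-\ell,\ell]$. The measures $\tau=\sum a_s\delta_{s\mathbf e/\ell}$ and $\tau'=\sum a'_s\delta_{s\mathbf e/\ell}$ have equal moments up to order $k$ and satisfy (3). Apply Lemma 6 and let $\theta\downarrow\theta_k(L)$. ∎

**Proof of Corollary 2.** For $c>0$, write

$$\mathcal E_c=\{p:p\cdot m+c\,p^\top Cp\le0\}=K^{\rm FW}/(2c).$$

For $|p|\le L$, monotonicity of $\phi$ gives

$$p\cdot m+\phi(-L)\,p^\top Cp\le H_\mu(p)\le p\cdot m+\phi(L)\,p^\top Cp .$$

Thus $K_\mu\subset\mathcal E_{\phi(-L)}$ and $\mathcal E_{\phi(L)}\cap L\mathbb B\subset K_\mu$.

Suppose that $\mathcal E_{\phi(L)}$ contained a point outside $L\mathbb B$. By strict convexity, the upper quadratic would be negative where the segment from $0$ to that point has norm $L$. Then $H_\mu$ would be negative there too, contradicting $K_\mu\subset L\mathbb B$. So $\mathcal E_{\phi(L)}\subset K_\mu$, which proves the inequalities in part 1.

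For optimality, fix $\sigma\in\{-1,1\}$ and $\ell<L$. Take the measure $\delta_{\sigma\mathbf e}+a\,\delta_{-\sigma\eta\mathbf e}$, choosing $a>0$ so that $H(\ell\mathbf e)=0$. Then $a=O(1/\eta)$ as $\eta\to0$. Add transverse mass as in Step 2 of Lemma 6 and normalize, obtaining $\mu\in\mathcal M_L$ with $F_\mu(\mathbf e)=\ell$.

Before normalization, $\mathbf e^\top C\mathbf e\to1$ as $\eta\to0$, and the equation $H(\ell\mathbf e)=0$ gives $\mathbf e\cdot m\to-\ell\phi(\sigma\ell)$. Since $m$ is parallel to $\mathbf e$ and $C$ is diagonal,

$$F^{\rm FW}(\mathbf e)=\frac{2|\mathbf e\cdot m|}{\mathbf e^\top C\mathbf e}\longrightarrow2\ell\phi(\sigma\ell).$$

Let $\ell\uparrow L$.

For part 2, the value of $\Delta_2(L)$ follows from (2), and its asymptotics from $L\phi(-L)\to1$. The optimal polynomial is $q=s+\phi(-L)s^2$, so $K_q=\mathcal E_{\phi(-L)}\cap L\mathbb B$. The support function of this intersection is the infimal convolution of the two support functions, which is the stated formula. ∎

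**Proof of Proposition 4.** Put $\alpha=2\sqrt{(\log N)/d}$. We may assume that $\alpha+(\log2N)/L<1$, since otherwise the bound is trivial.

Draw $N$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, each pair has $|\xi_i\cdot\xi_j|>\alpha$ with probability at most $2N^{-2}$. Hence there exist unit vectors $\xi_1,\dots,\xi_N$ with $|\xi_i\cdot\xi_j|\le\alpha$ for all $i\ne j$.

Some nonzero signed measure $\sum c_i\delta_{\xi_i}$ annihilates the constant, the coordinates and the features, because these are only $N-1$ linear conditions. After scaling and relabeling, $c_1=\max_i|c_i|=1$. Let $\tau'$ and $\tau$ be its positive and negative parts, and let $\mathbf e=\xi_1$.

Choose $\ell<L$ close enough to $L$ that $\theta=(\alpha L+\log2N)/\ell<1$. Write $\psi(s)=e^s-1-s$. Then $0\le\psi(s)\le e^{|s|}$, and $\psi(s)\ge e^s/2$ for $s\ge2$. Since $\theta\ell\ge\log8>2$,

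$$\int\psi(\ell\,\mathbf e\cdot\xi)\,d\tau<Ne^{\alpha L}=\tfrac12e^{\theta\ell}\le\psi(\theta\ell)\le\frac1\theta\int\psi(\theta\ell\,\mathbf e\cdot\xi)\,d\tau' .$$

The two measures have equal first moments, so this is (3). Apply Lemma 6 and let $\ell\uparrow L$. ∎

## B The Threshold

**An explicit potential:** For $0\le a\le1$, let $\omega_a$ be the arcsine probability law on $[-1,a]$. The Green function of this interval is

$$G_a(z)=\int\log|z-s|\,d\omega_a(s)-\log\frac{1+a}4 .$$

It is continuous on $\mathbb C$, vanishes on $[-1,a]$ and is harmonic elsewhere. For real $t\ge a$,

$$G_a(t)=\operatorname{arccosh}\frac{2t+1-a}{1+a}=\int_a^t\frac{du}{\sqrt{(1+u)(u-a)}} .$$

Put $w(a)=W'(a)=(a^{-1/2}+\arctan\sqrt a)/\pi$ and

$$V_b(z)=\int_0^bw(a)G_a(z)\,da .$$

Up to an additive constant, $V_b$ is the logarithmic potential of the positive measure $\int_0^bw(a)\omega_a\,da$. This measure has mass $W(b)$ and is supported on $[-1,b]$. Moreover, $V_b$ is continuous and $V_b(1)=\Theta(W(b))$.

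**Lemma 7.** *For $0<b\le1$, we have $V_b(t)=t_+$ on $[-1,b]$ and*

$$V_b(1)\,t_+\le V_b(t)\le t_+\quad\text{on }[-1,1].$$

*Also $V_b(1)<1$ if $b<1$. If $\hat z$ is the point of $[-1,1]$ nearest to $z\in\mathbb C$, then $V_b(z)\ge V_b(\hat z)$.*

*Proof.* Integration by parts gives

$$\frac1\pi\int_0^u\frac{\arctan\sqrt a}{\sqrt{u-a}}\,da=\frac1\pi\int_0^u\Big(\frac{1+u}{1+a}-1\Big)\frac{da}{\sqrt{a(u-a)}}=\sqrt{1+u}-1 .$$

Adding $\frac1\pi\int_0^u(a(u-a))^{-1/2}da=1$ yields $\int_0^uw(a)(u-a)^{-1/2}da=\sqrt{1+u}$.

Clearly $V_b=0$ on $[-1,0]$. For $t\ge0$, Fubini's theorem gives

$$V_b(t)=\int_0^t\Big(\frac1{\sqrt{1+u}}\int_0^{\min(u,b)}\frac{w(a)}{\sqrt{u-a}}\,da\Big)du .$$

The bracket equals $1$ for $u\le b$ and is strictly decreasing for $u\ge b$. So $V_b$ is concave on $[0,1]$, equals $t$ up to $b$, and is smaller than $t$ beyond $b$. This proves the claims on the interval. The last claim follows from $|z-s|\ge|\hat z-s|$ for all $s\in[-1,1]$. ∎

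**Proof of Theorem 3, part 1.** The first bound is trivial if $k/L\ge\beta^*$. Otherwise choose $b$ with $W(b)=k/L$. Let $q$ attain $\theta=\theta_k(L)$. Then $|q(Lt)|\le\theta^{-1}e^{Lt_+}$ on $[-1,1]$.

The function $\log|q(Lz)|-LV_b(z)$ is subharmonic off $[-1,b]$. It is bounded above near infinity, because $LV_b(z)=k\log|z|+O(1)$. By Lemma 7 it is at most $\log(1/\theta)$ on $[-1,b]$. The maximum principle gives

$$\frac{e^{\theta L}-1}\theta\le q(L)\le\frac{e^{LV_b(1)}}\theta .$$

Hence $e^{\theta L}\le2e^{L\Theta(k/L)}$, which is the first bound. The second follows from $\Theta(\beta)\le\beta\operatorname{arccosh}3<1.77\beta$. ∎

**Proof of Theorem 3, part 2.** Part 1 gives $\limsup\theta_k(L)\le\Theta(\beta)$. For the converse we construct a feasible polynomial by one-sided interpolation.

*Step 1: nodes.* Fix $b\in(0,1]$ with $\eta=\beta-W(b)>0$. The measure

$$\rho=\int_0^bw(a)\omega_a\,da+\eta\,\omega_1$$

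has mass $\beta$ and continuous logarithmic potential $V_b+\eta G_1+c_0$, for a constant $c_0$. Put $n=\lfloor k/2\rfloor-1$. Take equally spaced quantiles $t_1,\dots,t_n$ of $\rho$, so that $\frac2L\sum_j\delta_{t_j}\to\rho$ weakly. For $\Pi(z)=\prod_j(z-t_j)^2$ we have

$$\tfrac1L\log|\Pi(z)|\to V_b(z)+\eta G_1(z)+c_0\quad\text{locally uniformly off }[-1,1], \tag{5}$$

$$\tfrac1L\log\Pi(t)\le t_++c_0+o(1)\quad\text{uniformly on }[-1,1]. \tag{6}$$

Statement (5) follows from weak convergence. For (6), bound $\log|t-s|$ by the jointly continuous function $\log\max(|t-s|,\delta)$, whose integrals converge uniformly in $t$. As $\delta\downarrow0$, its integrals against $\rho$ decrease to $V_b(t)+c_0$, uniformly by Dini's theorem. Then use $V_b(t)\le t_+$.

*Step 2: interpolation.* Choose $r>0$ so small that $\kappa=\eta r-(\cosh r-1)>0$, and set

$$\theta=\min\{V_b(1),\,1-e^{-\kappa L/2}\},\qquad f(z)=E_\theta(Lz),\qquad\Omega(z)=z^2(z-1)\Pi(z).$$

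Let $Q$ be the Hermite interpolant of $f$ at the $2n+3$ zeros of $\Omega$. Its degree is at most $2n+2\le k$. The remainder formulas [6] give $f(t)-Q(t)=\Omega(t)J(t)$ on $[-1,1]$, where

$$J(t)=\frac{f^{(2n+3)}(\zeta_t)}{(2n+3)!}=\frac1{2\pi i}\oint_{\{G_1=r\}}\frac{e^{\theta Lz}/\theta}{\Omega(z)(z-t)}\,dz$$

for some $\zeta_t\in[-1,1]$. The constant term of $f$ contributes nothing to the contour integral. Since $J>0$ and $\Omega\le0$ on $[-1,1]$, we have $Q\ge f$ there.

The contour is the ellipse $z=\cosh(r+i\varphi)$, on which $\operatorname{Re}z\le\hat z_++\cosh r-1$. As $\theta\le V_b(1)\le1$, Lemma 7 gives

$$\theta\operatorname{Re}z\le V_b(z)+\cosh r-1$$

on the contour. By (5), $J(t)\le e^{L(-\kappa-c_0+o(1))}$ uniformly in $t$. Combining this with (6),

$$0\le Q(t)-E_\theta(Lt)\le t^2e^{Lt_+}e^{-\kappa L+o(L)}\qquad(|t|\le1). \tag{7}$$

*Step 3: the available gap.* Let $L\ge1$, $s=Lt$ and $\vartheta\in[1-1/L,1]$. In the last integral of (1), keep only $u\in[0,1/L]$ if $s\le0$, and only $u\in[1-1/L,1]$ if $s>0$. On the retained range, $e^{\vartheta su}\ge e^{s_+-2}$ and $\int u\,du\ge1/(2L^2)$. Hence $\partial_\vartheta E_\vartheta(s)\ge t^2e^{Lt_+}/15$. Integrating in $\vartheta$,

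$$E_1(Lt)-E_\theta(Lt)\ge\tfrac1{15}\min\{1-\theta,\,1/L\}\,t^2e^{Lt_+}. \tag{8}$$

Since $1-\theta\ge e^{-\kappa L/2}$, the lower bound (8) is at least the upper bound (7) for large $L$. The polynomial $q(s)=Q(s/L)$ is then feasible, and

$$\theta_k(L)\ge\min\{V_b(1),\,1-e^{-\kappa L/2}\}.$$

If $\beta\le\beta^*$, let $L\to\infty$ and then $W(b)\uparrow\beta$. This gives $\liminf\theta_k(L)\ge\Theta(\beta)$. If $\beta>\beta^*$, take $b=1$. Then $V_1(1)=1$, and the exponential bound follows. ∎

## C The Cosine Kernel

**Lemma 8.** *Under either hypothesis of Theorem 5, there is a step law $\mu^+$ with $\mathbf e\cdot\xi>0$ almost surely that has the step-length distribution of $\mu_\nu$ and its moments up to order $k$.*

*Proof.* The variable $t=\mathbf e\cdot u$ has density proportional to $(1-t^2)^ae^{\nu t}$ on $(-1,1)$, where $a=(d-3)/2$. Given $t$, the direction $u$ is uniform on its latitude sphere. The conditional mean of a polynomial of degree at most $k$ in $u$ is a polynomial of degree at most $k$ in $t$, because odd powers of $\sqrt{1-t^2}$ cancel.

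It therefore suffices to find a law on $(0,1]$ with the same first $k$ moments as $t$. We then keep the conditional law of $u$ and the independent length $R$ unchanged.

*Case (i).* Let $t_0=\mathbb E[t(1-t)]/\mathbb E[1-t]$. Put mass $(\mathbb E[1-t])^2/\mathbb E[(1-t)^2]\le1$ at $t_0$ and the rest at $1$. This matches the first two moments of $1-t$, so it remains to show that $t_0>0$.

The number $t_0$ is the mean of the density proportional to $(1-t)(1-t^2)^ae^{\nu t}$, and so it increases with $\nu$. At $\nu=2$ it has the sign of

$$\int_0^1\Phi(t)(1-t^2)^a\,dt,\qquad\Phi(t)=t(\sinh2t-t\cosh2t).$$

The ratio $\tanh(2t)/t$ decreases from $2$ to $\tanh2<1$. Hence $\Phi$ changes sign once, from positive to negative, at some $t_1\in(0,1)$. Since $(1-t^2)^{a+1/2}$ is nonincreasing, the integral is at least $(1-t_1^2)^{a+1/2}$ times

$$\int_0^1\frac{\Phi(t)}{\sqrt{1-t^2}}\,dt=\frac\pi2\Big(\frac32I_1(2)-I_0(2)\Big),$$

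where $I_0,I_1$ are modified Bessel functions. This is positive, because their power series give $I_1(2)>19/12$ and $I_0(2)<2.3$.

*Case (ii).* The variable $y=\nu(1-t)$ has density proportional to $y^ae^{-y}g(y)$ on $(0,\infty)$, where $g(y)=(2\nu-y)^a\mathbf 1_{y<2\nu}$. The function $g$ is nonincreasing because $a\ge0$. Gauss quadrature with $n=\lfloor k/2\rfloor+1$ nodes gives a probability law on $(0,2\nu)$ that matches moments up to order $2n-1\ge k$. We bound its largest node $y_*$ by a comparison in the style of Markov's monotonicity theorem [20].

Let $\lambda$ be the Lagrange basis polynomial of degree $n-1$ at $y_*$. Exactness of the quadrature and the inequality $(y-y_*)(g(y)-g(y_*))\le0$ give

$$0=\int_0^\infty(y-y_*)\lambda^2y^ae^{-y}g(y)\,dy\le g(y_*)\int_0^\infty(y-y_*)\lambda^2y^ae^{-y}\,dy .$$

As $g(y_*)>0$, the node $y_*$ is at most the top eigenvalue of the $n\times n$ Jacobi matrix of the Laguerre weight $y^ae^{-y}$. That matrix has diagonal entries $2j+a+1$ for $0\le j<n$. Its off-diagonal entries have size $\sqrt{j(j+a)}\le j+a/2$ for $1\le j<n$. Gershgorin's theorem yields

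$$y_*\le4n+2a-2\le2k+d-1<\nu .$$

Every node therefore has $t=1-y/\nu>0$. ∎

**Proof of Theorem 5.** Call $z(x)=-\mathbf e\cdot x$ the height of $x$. It increases strictly along $\gamma$, so $\gamma$ is a uniformly continuous function of its height. Choose $\delta'>0$ so small that any point within $\delta'$ of the curve, at height $z(\gamma(t))$, is within $\delta$ of $\gamma(t)$.

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on $\gamma$, and supported within $\delta'$ of it. Define

$$\mu_x=\chi(x)\mu_\nu+(1-\chi(x))\mu^+ .$$

By Lemma 8, this field has the required moments and step lengths. The set $K_{\mu_\nu}$ is bounded, because $\mu_\nu$ charges every open half-space through the origin. Hence $S(\gamma)<\infty$.

Outside $\operatorname{supp}\chi$, the set $K_{\mu_x}$ contains $-r\mathbf e$ for all $r\ge0$. Every velocity that increases the height has infinite cost there. The height of a finite-action curve is therefore nonincreasing on each time interval spent outside $\operatorname{supp}\chi$.

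Take such a curve from $\gamma(0)$ to $\gamma(1)$, fix $t\in(0,1]$, and consider the first time it reaches height $z(\gamma(t))$. At that time it lies in $\operatorname{supp}\chi$, since otherwise it would have reached this height earlier. It is thus within $\delta$ of $\gamma(t)$. These first times increase with $t$, which gives the stated order. ∎
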